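# A support-assisted approach to nonparametric measurement error models with unknown error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariate is observed with normal error of known variance, a regression function of smoothness $q$ can in general be estimated no faster than $(\log n)^{-q/2}$. Jiang, Ma & Carroll (2018) stated that a compactly supported covariate restores the error free rate. We show that no estimator can achieve this, and we determine what compact support does provide. The optimal uniform rate becomes $(\log\log n/\log n)^q$. When the regression function is nonlinear and has a single well separated maximum, this rate is attained without knowing the distribution of either the measurement error or the regression error, and without replicates or instruments. The result holds in every dimension and for every $q>0$, and the regression estimator adapts to $q$. The support is unknown, and the covariate density may be discontinuous or may vanish at the boundary. That density is estimated at the same rate wherever it is smooth.

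*Keywords:* Compact support, deconvolution, errors in covariates, minimax rate, unknown error distribution.

## 1 Introduction

Suppose that a random vector $X\in\mathbb R^d$ is seen only through $W=X+U$, where $U$ is a mean zero error independent of $X$. Recovering the density of $X$ from $n$ copies of $W$ is the deconvolution problem. If the density has $q$ derivatives and $U$ has a known normal distribution, the best rate is $(\log n)^{-q/2}$ (Carroll & Hall 1988, Fan 1991).

In the companion regression problem one also observes $Y=m(X)+\epsilon$ and wishes to estimate $m$. Fan & Truong (1993) found the same rate there. In both problems the classical methods divide by the characteristic function of $U$, which must be known or estimated from additional data.

Jiang, Ma & Carroll (2018) asked what is gained when $X$ has compact support. They took $d=1$, a known support, and known densities for $U$ and $\epsilon$. Their Theorems 1 and 2 state that spline estimators then converge uniformly at the error free rate $n^{-q/(2q+1)}$. Theorem 3 and Remark 1 below show that this rate is unattainable, so an improvement of those theorems has to begin by correcting it. Put
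$$h_n=\frac{\log\log n}{\log n}.$$
Our main result, Theorem 2, gives an estimator with
$$E\sup_{x\in\operatorname{supp}X}|\widehat m(x)-m(x)|\le Ch_n^q$$
uniformly over all centered errors $U$ and $\epsilon$ with bounded variances. The estimator does not use the two error distributions, the support or $q$. The dimension is arbitrary, and the law of $X$ need not have a smooth density, or any density. In exchange we need a doubling condition on that law and two conditions on the shape of $m$. Theorem 3 shows that $h_n^q$ cannot be improved even when $X$ is known to be uniform and both errors have known normal distributions.

Earlier work has connected compact support with weaker knowledge of the errors. Meister (2007) obtained the rate $h_n^q$ for density estimation in $L_2$, assuming that the characteristic function of $U$ is known near the origin. Delaigle & Hall (2016) treated unknown symmetric errors. For regression with a scalar covariate and no side information, Schennach & Hu (2013) proved identification outside an explicit family of exceptions.

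The closest work is that of Gassiat, Le Corff & Lehéricy (2022). They identified a light tailed signal with two dependent blocks under unknown noise with independent blocks, and they applied this to regression under an injectivity condition. Their rates require the signal to have a joint density, which $(X,m(X))$ lacks. Capitao-Miniconi, Gassiat & Lehéricy (2023) studied singular signals in Hausdorff and Wasserstein distances. Their rates for compactly supported signals are $1/\log n$ up to powers of $\log\log n$, and do not improve with smoothness. The same authors (2024) obtained $h_n^q$ for density estimation from replicates. We take our fitting criterion from Gassiat et al. (2022) and the idea of polynomial extrapolation from Meister (2007). We use none of the rate results in these papers.

There are two difficulties. First, the unknown errors may be as large as the signal. We show that if two models fit the data, then their errors can be replaced by artificial errors of size $h_n$, obtained by concentrating on the points where $m$ is nearly maximal. This is related in spirit to identification at infinity (Chamberlain 1986). Second, unknown errors of size $h_n$ could still cause a bias far larger than $h_n^q$. We exclude this by using the fact that both latent distributions lie on curved graphs.

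Section 2 constructs the estimators and Section 3 states their properties. Section 4 gives examples, and Section 5 is a discussion. All proofs are in the Appendix.

## 2 Support-assisted estimation procedures

### 2.1 Fitting the latent distribution

Let $\mu$ be the law of $X$, let $S$ be its support, and let $B(x,r)$ denote a closed ball. For a pair $(\mu,m)$, write $P$ for the law of $(X,m(X))$ and
$$\Phi(s,t)=\int e^{i(s\cdot x+ty)}\,dP(x,y).$$
A tilde marks the same objects for a second pair. The characteristic function of $(W,Y)$ is $\Psi(s,t)=\Phi(s,t)\varphi_U(s)\varphi_\epsilon(t)$. It therefore satisfies
$$\Psi(s,t)\Phi(s,0)\Phi(0,t)=\Phi(s,t)\Psi(s,0)\Psi(0,t),$$
an identity in which the errors do not appear.

Let $\Psi_n$ be the empirical characteristic function of independent copies $(W_i,Y_i)$, $i=1,\dots,n$. We measure the fit of a candidate pair by
$$
\begin{aligned}
M_n(\widetilde\mu,\widetilde m)={}&\sup_{|s|,|t|\le1}\big|\Psi_n(s,t)\widetilde\Phi(s,0)\widetilde\Phi(0,t)-\widetilde\Phi(s,t)\Psi_n(s,0)\Psi_n(0,t)\big|\\
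&+\big|\operatorname{mean}(\widetilde P)-(\overline W,\overline Y)\big|.
\end{aligned}
$$

Fix $L\ge2$. Let $\mathcal M_q$ be the class of pairs satisfying Conditions (C2)–(C4) of Section 3. These classes decrease as $q$ increases. All the laws $P$ are supported in one bounded set, so $\bigcup_{q>0}\mathcal M_q$ is totally bounded for the distance
$$\sup_{|s|,|t|\le1}|\Phi-\widetilde\Phi|+|\operatorname{mean}(P)-\operatorname{mean}(\widetilde P)|.$$
Partition this union into finitely many cells of diameter at most $1/n$. Give each cell the score
$$q^*=\min\big[n,\ \sup\{q:\text{the cell meets }\mathcal M_q\}\big],$$
and fix a representative of the cell that belongs to $\mathcal M_{(1-1/n)q^*}$.

Among the representatives with $M_n\le6n^{-1/4}$, let $(\widehat\mu,\widehat m)$ be one with the highest score, breaking ties by a fixed ordering. If there is none, take a fixed representative.

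### 2.2 Density and regression function estimation

The regression estimator is $\widehat m$. It depends only on the data and on $L$.

For the density, take a real even Schwartz function $\kappa$ whose Fourier transform is supported in $B(0,1)$ and equals one near the origin. For a constant $b_0$, set $b=b_0h_n$ and
$$\widehat f(x)=b^{-d}\int\kappa\{(x'-x)/b\}\,d\widehat\mu(x').$$

## 3 Asymptotic results

### 3.1 Conditions and stability of the fit

For $q>0$, let $k=\lceil q\rceil-1$. For a function $g$ on $\mathbb R^d$, define
$$\|g\|_{(q)}=\max\Big\{\max_{0\le j\le k}\sup_x\|\nabla^jg(x)\|,\ \sup_{0<|x-x'|\le1}\frac{\|\nabla^kg(x)-\nabla^kg(x')\|}{|x-x'|^{q-k}}\Big\},$$
using operator norms. This quantity is nondecreasing in $q$. Our conditions are as follows.

**(C1)** $X$, $U$ and $\epsilon$ are independent, with $EU=0$, $E\epsilon=0$, $E|U|^2\le L^2$ and $E\epsilon^2\le L^2$.

**(C2)** $S\subset B(0,L)$, and $\mu\{B(x,2r)\}\le L\mu\{B(x,r)\}$ for $x\in S$ and $r>0$. For $x\in S$ and $0<r\le1$, the set $S\cap B(x,r)$ contains a ball of radius $r/L$.

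**(C3)** $m$ has an extension to $\mathbb R^d$, also written $m$, with $\|m\|_{(q)}\le L$.

**(C4)** There is $x_*\in S$ such that $m(x_*)-m(x)\ge|x-x_*|^2/L$ for all $x\in S$. The function $G(u)=\Pr\{m(x_*)-m(X)\le u\}$ satisfies $G(2u)\le LG(u)$ for $u>0$.

**(C5)** If $q>1$, every line through the origin contains a segment of length $1/L$ that lies in $\{\nabla m(x):x\in S\}$.

Condition (C1) allows discrete or asymmetric errors, dependence among the coordinates of $U$, and characteristic functions that vanish on open sets. For a suitable $L$, Condition (C2) holds for all beta distributions. It also holds for every measurable density on a convex body that is bounded above and away from zero. Condition (C3) is the usual smoothness requirement.

Condition (C4) holds for a suitable $L$ whenever (C2) holds and $m(x_*)-m(x)\asymp|x-x_*|^a$ on $S$ for some $0<a\le2$. A minimum serves equally well, on replacing $Y$ by $-Y$.

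For $d=1$ and an interval $S$, Condition (C5) says that $m$ is not linear. In any dimension it follows from (C4), after enlarging $L$, if some ball $B(x_*,r)$ lies in $S$. Indeed, for $|v|<r/L$ the function $m(x)-v\cdot x$ attains its maximum over that ball at an interior point, where $\nabla m=v$.

Call two pairs *$\delta$-close* if $P$ and $\widetilde P$ have the same mean and
$$\big|\Phi(s,t)\widetilde\Phi(s,0)\widetilde\Phi(0,t)-\widetilde\Phi(s,t)\Phi(s,0)\Phi(0,t)\big|\le\delta\qquad(|s|,|t|\le1/L).$$
Two deterministic propositions describe such pairs. Their constants depend only on $d,q,L$ and the integers $p,J$ named in them. The constants are uniform for $q$ in compact subsets of $(0,1]$ or of $(1,\infty)$. We write $a\approx a'$ when $a-a'=O(h^N)$ uniformly, for every fixed $N$.

**Proposition 1.** *Let two $\delta$-close pairs satisfy (C2)–(C4), and fix an integer $p\ge2$. There is $r_0\in(0,1]$ such that, for all small $\delta$, the following hold for some $h\asymp\log\log(1/\delta)/\log(1/\delta)$.*

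*(i) For $x\in S$ and $r\ge h$,*
$$\widetilde\mu\{B(x,r)\}\le C\mu\{B(x,r)\},\qquad|\widetilde m(x)-m(x)|\le Ch^{\min(q,1)}.$$

*(ii) There is a function $\gamma_1$ such that, for $|s|\le r_0$ and $j=0,1$,*
$$\int y^je^{is\cdot x/h}\,d\widetilde P\approx\gamma_1(s)\int y^je^{is\cdot x/h}\,dP.$$

*(iii) If $q>1$, there is a function $\gamma_2$ such that, for $|s|,|t|\le r_0$,*
$$\widetilde\Phi(s/h,t/h)\approx\gamma_1(s)\gamma_2(t)\Phi(s/h,t/h).$$

*On the ball of radius $r_0$, each $\gamma_j$ satisfies $\gamma_j(0)=1$, $\nabla\gamma_j(0)=0$, $|\gamma_j-1|\le1/4$ and $\|\gamma_j\|_{C^p}\le C$.*

**Proposition 2.** *In Proposition 1, suppose that $q>1$ and that $(\mu,m)$ satisfies (C5). Let $J\ge\lceil\log_2L\rceil+2$ be an integer, and let $p\ge32q^2J/(q-1)$. Then there is a constant $r_1\in(0,r_0]$ such that*
$$\|\gamma_1-1\|_{C^J(B(0,r_1))}\le Ch^{q-1}.$$

By Proposition 1, two models that fit the data differ only through a smoothing or sharpening at scale $h$. By Proposition 2, this operation is close to the identity. The proofs are in Appendices A.1 and A.2.

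### 3.2 Results for the density function

**Theorem 1.** *Assume (C1)–(C5), with $q>0$. Let $\Omega\subset\mathbb R^d$. Suppose that, for each $x\in\Omega$, the law $\mu$ has a density $f$ on $B(x,1/L)$ which agrees there with a function $g$ satisfying $\|g\|_{(q)}\le L$. If $b_0$ exceeds a constant depending only on $d,q,L$, then*
$$E\sup_{x\in\Omega}|\widehat f(x)-f(x)|\le Ch_n^q\qquad(n\ge3),$$
*where $C$ depends only on $d,q,L,b_0$.*

If the density is smooth on all of $\mathbb R^d$, one may take $\Omega=\mathbb R^d$. Otherwise the bound holds at a fixed distance from the irregular points, however irregular they are. The proof is in Appendix A.3.

### 3.3 Results for the regression mean function

**Theorem 2.** *Assume (C1)–(C5), with $d\ge1$ and $q>0$. Then*
$$E\sup_{x\in S}|\widehat m(x)-m(x)|\le C\Big(\frac{\log\log n}{\log n}\Big)^q\qquad(n\ge3),$$
*where $C$ depends only on $d,q,L$.*

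The supremum includes the boundary of the unknown support, and no smoothness of $\mu$ is assumed. The proof is in Appendix A.4.

### 3.4 Optimality of the rates

**Theorem 3.** *Let $\epsilon$ be standard normal. Let $U$ have a fixed known law with mean zero, finite variance, and $|\varphi_U(s)|\le C\exp(-c|s|^\beta)$ for some $\beta>1$. For every $q>0$ and every sufficiently large $L$, there is $c'>0$ such that, for all large $n$,*
$$\inf_{\check m}\sup E\sup_{x\in S}|\check m(x)-m(x)|\ge c'h_n^q.$$
*The infimum is over all estimators. The outer supremum is over models satisfying (C1)–(C5) with $X$ uniform on $[0,1]^d$.*

*When $\mu$ is allowed to vary, the same lower bound holds for the density under the conditions of Theorem 1, with $\Omega=\{(1/4,\dots,1/4)\}$.*

Thus $h_n^q$ is the exact minimax order under (C1)–(C5). For normal errors, knowing their distributions does not change this order.

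**Remark 1.** The obstruction to polynomial rates is also present at fixed densities. Let $d=1$, let $q\ge1$ be an integer, and let $U$ be as in Theorem 3. Fix $\alpha>0$ and any estimators $\check f_n$ based on $W_1,\dots,W_n$. Among the positive densities in $C^q[0,1]$, those satisfying $\|\check f_n-f\|_\infty=O_p(n^{-\alpha})$ form a meagre set.

Hence the conclusion of Theorem 1 of Jiang, Ma & Carroll (2018) fails for most such densities. This applies to normal errors. It also applies to the sum of independent normal and Laplace errors, for which their requirement that $f_{X|W}$ be bounded is met. Theorem 3 and this remark are proved in Appendix A.5.

## 4 Examples

The regression simulations of Jiang, Ma & Carroll (2018) take $X\sim\mathrm{Beta}(2,2)$ and $m(x)=\sin(2\pi x)$. The density vanishes at both endpoints and $m$ is not monotone. The maximum at $1/4$ is unique, interior and nondegenerate. Theorem 2 therefore applies for every $q$, with a suitable $L$ and with both error laws unknown.

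For a monotone example, let $S$ be an interval, $q>1$, and $m$ a nonlinear nondecreasing function with positive derivative at the right endpoint. Under (C2) and (C3), Conditions (C4) and (C5) then hold for a suitable $L$. In any dimension, they also hold if $m$ is twice continuously differentiable and has a unique maximizer, which is interior to $S$ and has a nonsingular Hessian.

Uniqueness of the maximizer cannot simply be deleted. Let $X$ be uniform on $[0,1]$ and $m(x)=\sin(4\pi x)$. Write $X=X_0+B/2$, where $X_0$ is uniform on $[0,1/2]$ and $B$ is an independent fair Bernoulli variable. Then
$$\widetilde X=X_0+1/4,\qquad\widetilde U=U+B/2-1/4,\qquad\widetilde m=-m$$
produce exactly the same $(W,Y)$, so $m$ is not identified.

## 5 Discussion

Compact support does not remove the effect of measurement error. For normal errors it improves the rate from $(\log n)^{-q/2}$ to $(\log\log n/\log n)^q$. Under (C4) and (C5), it also makes knowledge of both error distributions unnecessary.

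The result has limits. Our rate is optimal over the class (C1) and for each error law in Theorem 3. We make no claim of optimality for a particular rough error, such as a known Laplace error, where polynomial rates are available. When $d\ge2$ and the maximum lies on the boundary, (C5) is a real restriction. Finally, the estimator requires the bound $L$ and searches a very large finite set. It establishes the attainable rate but is not a practical algorithm, and we report no numerical study.

## Appendix

Put $D=\lceil\log_2L\rceil$. Iterating the doubling inequality and summing over dyadic shells gives, for $x_0\in S$ and $r>0$,
$$\mu\{B(x_0,r)\}\ge c\min(r,1)^D,\qquad\int\Big(1+\frac{|x-x_0|}{r}\Big)^{-D-1}d\mu\le C\mu\{B(x_0,r)\}.\tag{A.1}$$
In the same way, the gap $\zeta=m(x_*)-m(X)$ satisfies
$$G(u)\ge c\min(u,1)^D,\qquad E(1+\zeta/u)^{-D-1}\le CG(u).\tag{A.2}$$

### A.1 Proof of Proposition 1

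We begin with an extrapolation lemma.

**Lemma 1.** *Fix $d'\ge1$, $A\ge1$, $0<a\le1$ and $B,C>0$. There is $c_0>0$ such that the following holds for all small $\delta$, with $K=c_0\log(1/\delta)/\log\log(1/\delta)$. Let $\nu$ be a difference of two probability laws on $[-A,A]^{d'}$ whose Fourier transform is bounded by $C\delta$ on $[-a,a]^{d'}$. If $F$ is entire and $|F|\le e^{BK}$ on the polydisc of radius $2A$, then $|\int F\,d\nu|\le e^{-K}$.*

*Proof.* Let $N=\lceil\log(1/\delta)\rceil$. On $[-a,a]^{d'}$, the Fourier transform of $\nu$ differs from its Taylor polynomial of degree $N$ by at most $2(d'Aa)^{N+1}/(N+1)!\le\delta$.

Markov's inequality states that a polynomial $T$ of degree $N$ satisfies $\|T'\|_\infty\le(N^2/a)\|T\|_\infty$ on $[-a,a]$. Applying it repeatedly gives
$$\Big|\int z^\alpha\,d\nu\Big|\le(C+1)\delta(N^2/a)^{|\alpha|}\qquad(|\alpha|\le N).$$
Choose $B'$ so that $\sum_{|\alpha|>B'K}2^{-|\alpha|}\le e^{-(B+2)K}$ for large $K$. Then choose $c_0$ so that $(N^2/a)^{B'K}\le\delta^{-1/2}$ for small $\delta$.

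By Cauchy's estimates, the Taylor coefficients of $F$ are bounded by $e^{BK}(2A)^{-|\alpha|}$. Splitting its series at degree $B'K$ gives
$$\Big|\int F\,d\nu\Big|\le2^{d'}(C+1)\delta^{1/2}e^{BK}+2e^{-2K}\le e^{-K},$$
because $K=o(N)$. ∎

The scale $h$ will be a constant multiple of $1/K$, so $\approx$ also means equality up to $O(K^{-N})$ for every $N$.

*Step 1: an identity with six factors.* On a fixed neighborhood of the origin, $|\Phi|,|\widetilde\Phi|\ge1/2$. There the ratio $\Gamma=\widetilde\Phi/\Phi$ satisfies $\Gamma(s,t)=\Gamma(s,0)\Gamma(0,t)+O(\delta)$. Hence
$$\Gamma(s,t)\Gamma(0,t_1)\Gamma(s',t_2)=\Gamma(s',t)\Gamma(s,t_1)\Gamma(0,t_2)+O(\delta).$$
Clearing denominators gives
$$
\begin{aligned}
&\widetilde\Phi(s,t)\Phi(s',t)\,[\Phi(s,t_1)\widetilde\Phi(0,t_1)]\,[\widetilde\Phi(s',t_2)\Phi(0,t_2)]\\
&\quad=\Phi(s,t)\widetilde\Phi(s',t)\,[\widetilde\Phi(s,t_1)\Phi(0,t_1)]\,[\Phi(s',t_2)\widetilde\Phi(0,t_2)]+O(\delta).
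\end{aligned}\tag{A.3}
$$
Each product is the characteristic function, in $(s,s',t,t_1,t_2)$, of a probability law on $[-2L,2L]^{2d+3}$.

*Step 2: concentration at the maximum.* Put $\ell=p+3D+3$ and
$$\omega(u)=\Big\{\frac{\sin(K\sqrt u)}{K\sqrt u}\Big\}^{2\ell}.$$
This Jackson-type kernel is entire in $u$, and $|\omega(u)|\le\exp(2\ell K|u|^{1/2})$. For $u\ge0$ it satisfies $0\le\omega(u)\le C(1+K^2u)^{-\ell}$. Also $\omega\ge c$ on $[0,2K^{-2}]$.

Take independent $X\sim\mu$ and $\widetilde X\sim\widetilde\mu$, with gaps $\zeta$ and $\widetilde\zeta$. By (A.2),
$$Z:=E\omega(\zeta+\widetilde\zeta)\ge cG(K^{-2})\widetilde G(K^{-2})\ge cK^{-4D}.$$
Reweight the law of $(X,\widetilde X)$ by $\omega(\zeta+\widetilde\zeta)/Z$. Let $\widetilde\xi$ have the reweighted law of $X$, and let $\xi$ have the reweighted law of $\widetilde X$. The exchange of tildes is intended. Take both variables independent of $(X,\widetilde X)$.

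By (C4) and (A.2),
$$E(K|\widetilde\xi-x_*|)^{p+D+1}\le\frac CZ\,E(1+K^2\zeta)^{-D-1}\,E(1+K^2\widetilde\zeta)^{-D-1}\le C.\tag{A.4}$$
The same bound holds for $\xi-\widetilde x_*$.

Let $Q$ and $\widetilde Q$ be the characteristic functions of $(X+\xi,m(X))$ and $(\widetilde X+\widetilde\xi,\widetilde m(\widetilde X))$. Put $y_*=m(x_*)+\widetilde m(\widetilde x_*)$. Apply Lemma 1 to the two laws in (A.3), with
$$F(x,x',y,y_1,y_2)=e^{i(s\cdot x+s'\cdot x'+ty)}\omega(y_*-y_1)\omega(y_*-y_2),\qquad|s|,|s'|,|t|\le K.$$
The constant $B$ depends only on $d,L,\ell$, and this fixes $K$. After integration, each bracket in (A.3) becomes $Z$ times the characteristic function of $\xi$ or $\widetilde\xi$. Dividing by $Z^2$ gives
$$\widetilde Q(s,t)Q(s',t)\approx Q(s,t)\widetilde Q(s',t)\qquad(|s|,|s'|,|t|\le K).\tag{A.5}$$
Multiplying $F$ by a coordinate shows that (A.5) may be differentiated once.

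Differentiate in $s$ at the origin. Since $EX=E\widetilde X$, we obtain $E\xi\approx E\widetilde\xi$. We may therefore center $\xi$ and $\widetilde\xi$ at their own means while preserving (A.5) and its $t$ derivative. We do so from now on. By (A.4), we can choose $h=C_1/K$, with a constant $C_1\ge1$, so that
$$E|\xi/h|^{p+D+1}\le C,\qquad\Pr(|\xi|\le h/2)\ge1/2,\tag{A.6}$$
and likewise for $\widetilde\xi$.

*Step 3: parts (i) and (ii).* Set $s'=0$ in (A.5), and take its value and its $t$ derivative at $t=0$. Since $Em(X)=E\widetilde m(\widetilde X)$,
$$\widetilde Q(s,0)\approx Q(s,0),\qquad\partial_t\widetilde Q(s,0)\approx\partial_tQ(s,0)\qquad(|s|\le K).\tag{A.7}$$
This proves (ii), with
$$\gamma_1(s)=Ee^{is\cdot\xi/h}\big/Ee^{is\cdot\widetilde\xi/h}.$$
For small $r_0$, the stated properties of $\gamma_1$ follow from the centering and (A.6).

Fix a Schwartz function $w\ge0$ with Fourier transform supported in $B(0,1)$ and with $w\ge1$ on $B(0,1)$. For $x_0\in S$ and $r\ge h$, put $w_r(x)=w\{(x-x_0)/r\}$. Fourier inversion and (A.7) give
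$$E\{\widetilde m(\widetilde X)^jw_r(\widetilde X+\widetilde\xi)\}\approx E\{m(X)^jw_r(X+\xi)\}\qquad(j=0,1).\tag{A.8}$$
By (A.6) and the inequality $1+|a|\le(1+|a+a'|)(1+|a'|)$,
$$\tfrac12\,\mathbf 1\{|x-x_0|\le r/2\}\le Ew_r(x+\xi)\le C\Big(1+\frac{|x-x_0|}r\Big)^{-p-D-1}.\tag{A.9}$$
The same holds with $\widetilde\xi$.

Combining (A.1), (A.8) and (A.9) yields $\widetilde\mu\{B(x_0,r/2)\}\le C\mu\{B(x_0,r)\}$. Replacing $r$ by $2r$ and using doubling gives the first assertion of (i). Consequently, for $r\ge h$, the integral bound in (A.1) also holds with $d\widetilde\mu$ on its left side.

Now reweight $(X,\xi)$ by $w_h(X+\xi)$, and $(\widetilde X,\widetilde\xi)$ by $w_h(\widetilde X+\widetilde\xi)$. Write $E_*$ for the normalized expectations. The two normalizing constants agree in the sense of $\approx$, and both are at least $c\mu\{B(x_0,h)\}\ge ch^D$. Thus (A.1), (A.8) and (A.9) give
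$$E_*|X-x_0|^p+E_*|\widetilde X-x_0|^p\le Ch^p,\qquad E_*m(X)\approx E_*\widetilde m(\widetilde X).\tag{A.10}$$
By (C3), these two means are within $Ch^{\min(q,1)}$ of $m(x_0)$ and $\widetilde m(x_0)$, respectively. This completes (i).

*Step 4: part (iii).* Fix any $x_0\in S$, and integrate (A.5) in $s'$ against the Fourier transform of $w_h$. After normalization,
$$\widetilde Q(s,t)\,E_*e^{itm(X)}\approx Q(s,t)\,E_*e^{it\widetilde m(\widetilde X)}.$$
By (A.10) we may center the two variables in the exponents. This proves (iii), with
$$\gamma_2(t)=\frac{E_*\exp[it\{\widetilde m(\widetilde X)-E_*\widetilde m(\widetilde X)\}/h]}{E_*\exp[it\{m(X)-E_*m(X)\}/h]}.$$
Since $m$ and $\widetilde m$ are Lipschitz, (A.10) bounds the $p$th moments of both scaled variables. The properties of $\gamma_2$ follow after decreasing $r_0$. ∎

### A.2 Proof of Proposition 2

For $r\le r_0$, let $\eta(r)$ be the sum of the $C^J$ norms of $\gamma_1-1$ and $\gamma_2-1$ on balls of radius $r$. Then $\eta(r)\le C$. Put
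$$\tau=\frac{q-1}{4q},\qquad R=h^{-\tau},\qquad H=Rh.$$
We shall prove that, for each fixed $r\le r_0$,
$$\eta\{r/(4L^2)\}\le C_r\{h^{\tau/2}\eta(r)+h^{q-1}\}.\tag{A.11}$$
Applying (A.11) a total of $\lceil8q\rceil$ times proves the proposition.

Fix $r$ and $x_0\in S$. Put $v=\nabla m(x_0)$, and define
$$g(t)=\gamma_1(-tv)\gamma_2(t)\quad\text{for }|t|\le r/(2L),\qquad\rho=h^\tau\eta(r)+h^{3(q-1)/2}.$$
Constants below may depend on $r$, but not on $x_0$.

*Step 1: the gradients are close.* Let $q_1=\min(q,2)$. By Proposition 1(i), the linear Taylor polynomial of $\widetilde m-m$ at $x_0$ is $O(h^{q_1/2})$ on $S\cap B(x_0,h^{1/2})$. This set contains a ball of radius $h^{1/2}/L$. Therefore
$$|\nabla\widetilde m(x_0)-v|\le Ch^{(q_1-1)/2}\le C/R.\tag{A.12}$$

*Step 2: a local comparison.* Let $A$ range over a bounded subset of the Schwartz space, and put
$$F(x,y)=A\{(x-x_0)/H\}e^{it(y-v\cdot x)/h}.$$
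We claim that
$$\int F\,d\widetilde P=g(t)\int F\,dP+O\big[\rho\,\mu\{B(x_0,H)\}\big].\tag{A.13}$$

Write $A(z)=\int a(u)e^{iu\cdot z}du$. Smoothly truncating $a$ to $|u|\le rR/2$ keeps its Schwartz seminorms bounded. It changes $A$ uniformly by $O(R^{-N})$ for every $N$. By (A.1), such a change is absorbed in the error of (A.13), so we may assume that $a$ has this support.

By Proposition 1(iii), $\int F\,d\widetilde P\approx\int F^\gamma dP$, where $F^\gamma$ is obtained from $F$ on replacing $A$ by
$$A^\gamma(z)=\gamma_2(t)\int a(u)\gamma_1(-tv+u/R)e^{iu\cdot z}du.$$
The function $u\mapsto\gamma_1(-tv+u/R)-\gamma_1(-tv)$ and its derivatives up to order $D+1$ are bounded by $C\eta(r)(1+|u|)/R$. Integration by parts gives
$$|A^\gamma(z)-g(t)A(z)|\le C\eta(r)R^{-1}(1+|z|)^{-D-1}.$$
Now (A.1) proves (A.13).

*Step 3: both laws lie on graphs.* Let $T$ and $\widetilde T$ be the Taylor polynomials of degree $k$ of $m$ and $\widetilde m$ at $x_0$. Take a smooth $\chi\ge0$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. Reweight $P$ and $\widetilde P$ by $\chi\{(x-x_0)/H\}$. For $T^\circ\in\{T,\widetilde T\}$, let $\phi_{T^\circ}$ and $\widetilde\phi_{T^\circ}$ be the characteristic functions of $\{y-T^\circ(x)\}/h$ under the two normalized laws.

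Apply (A.13) to
$$A(z)=\chi(z)\exp\big[-it\{T^\circ(x_0+Hz)-T^\circ(x_0)-Hv\cdot z\}/h\big].$$
The polynomial in the exponent has bounded coefficients, by (A.12) and $H^2\le h$. These functions therefore form a bounded subset of the Schwartz space. The case $t=0$ shows that the two normalizing constants have ratio $1+O(\rho)$. Hence
$$\widetilde\phi_{T^\circ}(t)=g(t)\phi_{T^\circ}(t)+O(\rho).\tag{A.14}$$

On $B(x_0,2H)$, both $|m-T|/h$ and $|\widetilde m-\widetilde T|/h$ are at most $CH^q/h$. Moreover $(H^q/h)^2=h^{3(q-1)/2}\le\rho$. The characteristic function $\phi$ of a variable $V$ satisfies $1-|\phi(t)|^2\le t^2\operatorname{var}V$. Thus
$$|\phi_T|\ge1-C\rho,\qquad|\widetilde\phi_{\widetilde T}|\ge1-C\rho.$$
Taking $T^\circ=\widetilde T$ in (A.14) gives $|g|\ge1-C\rho$. Taking $T^\circ=T$ then gives
$$|\widetilde\phi_T|\ge1-C\rho,\qquad g=\widetilde\phi_T/\phi_T+O(\rho).$$
Every characteristic function also satisfies
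$$|\phi(2t)-\phi(t)^2|=\big|E\{e^{itV}-\phi(t)\}^2\big|\le1-|\phi(t)|^2.$$
Applying this to $\phi_T$ and $\widetilde\phi_T$, we obtain
$$g(2t)=g(t)^2+O(\rho),\qquad|t|\le r/(4L).\tag{A.15}$$

*Step 4: separating the two factors.* We use the Landau–Kolmogorov inequality on a fixed ball,
$$\|u\|_{C^J}\le C\|u\|_\infty^{1-J/p}\|u\|_{C^p}^{J/p}.$$
Put $\theta=2qJ/p$, so that $\theta\le\tau/4$. For any $a\ge h^{2q}$, the inequality shows that
$$\|u\|_\infty\le Ca\ \text{ and }\ \|u\|_{C^p}\le C\quad\text{imply}\quad\|u\|_{C^J}\le Cah^{-\theta}.\tag{A.16}$$

Let $\lambda_j=\log\gamma_j$, with the principal logarithm, and let $\Lambda(t)=\lambda_1(-tv)+\lambda_2(t)$. Since $|\lambda_j|<0.3$, we have $|\Lambda(2t)-2\Lambda(t)|<\pi$. Thus (A.15) implies $\Lambda(2t)-2\Lambda(t)=O(\rho)$. By (A.16),
$$4\Lambda''(2t)-2\Lambda''(t)=O(\rho h^{-\theta}).$$
Taking suprema yields
$$\sup_{|t|\le r/(2L)}\Big|\frac{d^2}{dt^2}\{\lambda_1(-tv)+\lambda_2(t)\}\Big|\le C\rho h^{-\theta}.\tag{A.17}$$
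This holds for every $v\in\nabla m(S)$.

Consider any line through the origin. By (C5), it has a unit direction $e$ such that $c_1e,c_2e\in\nabla m(S)$, where $0\le c_1<c_2\le L$ and $c_2-c_1\ge1/(2L)$. Put $\psi(u)=\lambda_1(-ue)$. Subtracting two instances of (A.17) gives
$$|c_2^2\psi''(c_2t)-c_1^2\psi''(c_1t)|\le C\rho h^{-\theta}.$$
Therefore
$$(c_2^2-c_1^2)\sup_{|u|\le c_2r/(2L)}|\psi''(u)|\le C\rho h^{-\theta}.$$
Inserting this in (A.17) bounds $\lambda_2''$ in the same way.

Both $\lambda_j$ vanish at the origin together with their gradients, and the line was arbitrary. Hence $|\gamma_j-1|\le C\rho h^{-\theta}$ on the balls of radius $r/(4L^2)$. A second use of (A.16) gives $\eta\{r/(4L^2)\}\le C\rho h^{-2\theta}$. Since $2\theta\le\tau/2\le(q-1)/2$, this proves (A.11). ∎

### A.3 Proof of Theorem 1

We first give a reduction that serves both Theorems 1 and 2. It suffices to consider large $n$. Let $\mathcal E_n$ be the event
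$$\sup_{|s|,|t|\le1}|\Psi_n-\Psi|+|(\overline W,\overline Y)-\operatorname{mean}(P)|\le n^{-1/4}.$$
Outside an event of probability $O(n^{-1/2})$, the average of $|(W_i,Y_i)|$ is at most $n^{1/2}$, and so is the Lipschitz constant of $\Psi_n$. Apply Hoeffding's inequality on a grid of mesh $1/n$, and Chebyshev's inequality to the sample means. This gives $\Pr(\mathcal E_n^c)=O(n^{-1/2})$. The two losses are bounded by $C(1+b^{-d})$ and $2L$, so $\mathcal E_n^c$ contributes $o(h_n^q)$ to each risk.

On $\mathcal E_n$, the true pair has $M_n\le3n^{-1/4}$. The representative of its cell has $M_n\le3n^{-1/4}+3/n$ and score at least $q$. The selected pair therefore belongs to $\mathcal M_{q_n}$, where $q_n=(1-1/n)q$.

By (C1), $|\varphi_U(s)|,|\varphi_\epsilon(t)|\ge1/2$ for $|s|,|t|\le1/L$. It follows that the selected and true pairs satisfy the inequality in the definition of $\delta$-closeness, with $\delta=36n^{-1/4}$. Their means differ by at most $7n^{-1/4}$.

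Translate the selected law in $\mathbb R^{d+1}$ so that the means agree, and call the resulting pair $(\widetilde\mu,\widetilde m)$. Translation does not affect the modulus in that inequality, and it preserves (C2)–(C4) with $L+1$ in place of $L$. It changes $\widehat m$ and $\widehat f$ uniformly by $O(n^{-c})$ for some $c>0$.

We can now apply Proposition 1, and Proposition 2 when $q>1$, with exponent $q_n$, constant $L+1$ and $h\asymp h_n$. The constants are uniform in $n$, and $h^{q_n}\le Ch^q$. We therefore write $q$ and $L$ for these values in what follows. Take $J=D+2+\lceil q\rceil$, and take $p>d+q+1$ large enough for Proposition 2 when it applies. For $q\le1$, put $r_1=r_0$.

To prove Theorem 1, choose $b_0$ so that $h/b\le r_1/2$. Proposition 1(ii) gives
$$b^{-d}\int\kappa\{(x'-x)/b\}\,d\widetilde\mu(x')\approx b^{-d}\int\kappa^\gamma\{(x'-x)/b\}\,d\mu(x'),\tag{A.18}$$
where, with $\mathcal F\kappa$ the Fourier transform of $\kappa$,
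$$\kappa^\gamma(z)=(2\pi)^{-d}\int\mathcal F\kappa(u)\gamma_1(hu/b)e^{iu\cdot z}du.$$
This kernel integrates to one and is bounded by $C(1+|z|)^{-p}$. If $q>1$, its moments of orders $1,\dots,k$ are $O(h^{q-1})$ by Proposition 2.

For $x\in\Omega$, expand $f$ to degree $k$ on $B(x,1/L)$. The remainder contributes $O(b^q)$ to the right side of (A.18). The contributions of $\mu$ and of the Taylor polynomial outside this ball are $O(b^{p-d})$. The Taylor polynomial integrated over $\mathbb R^d$ contributes $f(x)+O(bh^{q-1})$. Since $b\asymp h$, the total error is $O(h^q)$, uniformly over $\Omega$. ∎

### A.4 Proof of Theorem 2

By the reduction in A.3, it remains to show that $|\widetilde m(x_0)-m(x_0)|\le Ch^q$ for every $x_0\in S$. For $q\le1$ this is Proposition 1(i), so let $q>1$.

Write $z=(x-x_0)/h$ and $V=\mu\{B(x_0,h)\}$. With $T$ and $\widetilde T$ the Taylor polynomials of degree $k$ at $x_0$, put
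$$\Delta(z)=(\widetilde T-T)(x_0+hz)/h.$$
Let $\|\Delta\|$ be the largest modulus of its coefficients. By Proposition 1(i) and (C3), the polynomial $\{\widetilde T(x_0+hz)-m(x_0)\}/h$ has bounded coefficients.

With $w$ as in A.1, set $w^*(z)=w(r_1z/2)$ and consider
$$F(x,y)=w^*(z)\Delta(z)\frac{\widetilde T(x)-y}{h}=A_0(z)-A_1(z)\frac{y-m(x_0)}h.$$
The functions $A_0$ and $A_1$ are polynomial multiples of $w^*$. Their Fourier transforms are supported in $B(0,r_1/2)$, and their Schwartz seminorms are $O(\|\Delta\|)$.

By Proposition 1(ii), $\int F\,d\widetilde P$ equals, up to $O(\|\Delta\|h^N)$ for every $N$, the integral under $P$ of the same expression with the Fourier transforms of $A_0,A_1$ multiplied by $\gamma_1$. By Proposition 2 and integration by parts, this multiplication changes each $A_j(z)$ by at most
$$C\|\Delta\|h^{q-1}(1+|z|)^{-D-2}.$$
Under $P$ we have $|y-m(x_0)|/h\le L|z|$. Hence (A.1) gives
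$$\Big|\int F\,d\widetilde P-\int F\,dP\Big|\le C\|\Delta\|h^{q-1}V.$$

The Taylor remainders $|m-T|/h$ and $|\widetilde m-\widetilde T|/h$ are at most $Ch^{q-1}|z|^q$ on $\mathbb R^d$. By (A.1) and Proposition 1(i),
$$\int F\,d\widetilde P=O(\|\Delta\|h^{q-1}V),\qquad\int F\,dP=\int w^*\Delta^2\,d\mu+O(\|\Delta\|h^{q-1}V).$$
Combining these bounds gives
$$\int w^*\Delta^2\,d\mu\le C\|\Delta\|h^{q-1}V.\tag{A.19}$$

The set $S\cap B(x_0,h)$ contains a ball of radius $h/L$. By equivalence of norms on polynomials of degree $k$, we have $|\Delta|\ge c\|\Delta\|$ at some point of the concentric ball of half that radius. The gradient of $\Delta$ is $O(\|\Delta\|)$ for $|z|\le1$. The same lower bound, with a smaller $c$, therefore holds on a ball of radius $c'h$ around that point.

This last ball is centered in $S$, so doubling shows that its $\mu$-mass is at least $cV$. The left side of (A.19) is thus at least $c\|\Delta\|^2V$. It follows that $\|\Delta\|\le Ch^{q-1}$, and
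$$|\widetilde m(x_0)-m(x_0)|=h|\Delta(0)|\le Ch^q.\qquad∎$$

### A.5 Proofs of Theorem 3 and Remark 1

We use Le Cam's two point method with moment matching, as in Cai & Low (2011) and Wu & Yang (2020). The regression problem requires vanishing moments for the odd powers of the perturbation as well as for the perturbation itself.

Let $N$ be a large even integer and $\ell=2\lceil q\rceil+1$. Let $0\le\chi\le1$ be smooth and supported in $[1/8,3/8]$, with $\chi(1/4)=1$. For $x_1=1/4+(\cos\vartheta)/8$, $0\le\vartheta\le\pi$, define
$$v(x)=aN^{-q}\sin^\ell(\vartheta)\cos(N\vartheta)\prod_{i=2}^d\chi(x_i),$$
and let $v=0$ for other $x_1$. Here $0<a\le1/2$ is fixed.

Each differentiation in $x_1$ removes at most two powers of $\sin\vartheta$ and introduces at most one factor $N$. Thus $v\in C^{\lceil q\rceil}(\mathbb R^d)$, with $\|\nabla^jv\|_\infty\le CaN^{j-q}$ for $j\le\lceil q\rceil$. It follows that $\|v\|_{(q)}\le Ca$. Also $|v(1/4,\dots,1/4)|=aN^{-q}$.

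Let $P_U$ be the law of $U$. We claim that
$$\sup_{j\text{ odd}}\|v^j*P_U\|_1\le Ce^{-cN\log N}.\tag{A.20}$$
If $\ell j+1>N/2$, this follows from $\|v^j\|_1\le N^{-qj}$.

Suppose instead that $\ell j+1\le N/2$, and let $i<N/2$. Since $\ell j+1$ is even, $x_1^i\sin^{\ell j+1}\vartheta$ is a polynomial in $\cos\vartheta$ of degree less than $N$. Since $j$ is odd, $\cos^j(N\vartheta)$ is a combination of cosines of nonzero multiples of $N\vartheta$. Orthogonality on $[0,\pi]$ gives $\int x_1^iv^j\,dx_1=0$.

All moments of $v^j$ of total degree less than $N/2$ therefore vanish. Its Fourier transform is bounded by $\min\{1,(C|s|/N)^{N/2}\}$. Split the Plancherel integral at $|s|=N^\sigma$, where $1/\beta<\sigma<1$. This gives $\|v^j*P_U\|_2\le Ce^{-c_1N\log N}$. For $R\ge1$,
$$\|v^j*P_U\|_1\le CR^{d/2}\|v^j*P_U\|_2+\Pr(|U|>R).$$
Taking $R=\exp(c_1N\log N/d)$ and using the finite variance of $U$ proves (A.20).

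Choose a smooth $m_0\ge0$ supported in $(1/2,1)^d$, with a unique nondegenerate maximum of height one. For large $L$ and $N$, the uniform design with regression function $m_0\pm v$ satisfies (C1)–(C5). So does the design density $1\pm v$ on $[0,1]^d$ with regression function $m_0$.

Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. For the two regression alternatives, the densities of $(W,Y)$ differ by
$$2\sum_{j\text{ odd}}\frac{\mathrm{He}_j(y)\varphi(y)}{j!}(v^j*P_U)(w).$$
Since $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$, (A.20) bounds the $L_1$ norm of this difference by $Ce^{-cN\log N}$. For the two density alternatives the difference is $2\varphi(y)(v*P_U)(w)$, which obeys the same bound.

Take $N\sim C_2\log n/\log\log n$ with $C_2$ large. In both cases, the total variation distance between the two laws of the whole sample tends to zero. The two targets differ by $2aN^{-q}$ at $(1/4,\dots,1/4)$. Le Cam's inequality bounds the larger of the two risks below by half this difference times one minus the total variation distance. This proves Theorem 3.

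For Remark 1, the positive densities form a Baire space in the $C^q[0,1]$ norm. For each integer $M$, let
$$\mathcal A_M=\big\{f:\ {\Pr}_f(\|\check f_n-f\|_\infty>Mn^{-\alpha})\le1/4\text{ for all }n\ge M\big\}.$$
This set is closed, by Fatou's lemma and the continuity of the sample law in total variation.

It also has empty interior. Indeed, any neighborhood of $f$ contains $f+v$ for all large $N$, once $a$ is small enough. With $N$ chosen as above, the sample laws under $f$ and $f+v$ have total variation distance tending to zero, while $\|v\|_\infty>2Mn^{-\alpha}$ for large $n$. Hence $f$ and $f+v$ cannot both lie in $\mathcal A_M$. Every density at which the error is $O_p(n^{-\alpha})$ belongs to some $\mathcal A_M$, which proves the remark. ∎
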